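\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\p}{{\bm p}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Optimality of $(s,S)$ ordering in finite-horizon joint pricing and
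inventory control with skip-free demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a finite-horizon inventory system with backlogging, zero lead time and a fixed
ordering cost, in which the price may be revised at any moment. Holding/shortage costs are
convex and Lipschitz, the fixed cost is nonincreasing in conditional expectation, and past prices
affect neither future demand nor the firm's information. When the price is frozen within each period,
$(s,S,\p)$ policies are known to be optimal for additive demand and to fail in general. We show
that free repricing makes additivity unnecessary. Call the demand \emph{skip-free} if its
price-sensitive part has continuous paths or, for integer inventories, moves in single units.
For every skip-free demand and every finite calendar of ordering dates, the profit-to-go is
$K$-concave, and one $(s,S)$ ordering rule yields the optimal profit, as a supremum over prices,
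from every date and inventory level. No stationarity, Markov property or concavity of revenue is
needed. For nondegenerate Brownian demand whose drift and volatility both depend on time and price,
with regular deterministic data, we construct an exactly optimal continuous-review $(s,S,\p)$ policy.
For L\'evy demand with two prices, of which the lower sells more and earns more, the skip-free
condition is also necessary for $(s,S)$ ordering to be optimal under all costs. The main tool
is a coupling driven by Euclid's algorithm.
\end{abstract}

\section{Introduction}

A firm that faces exogenous demand and pays a fixed cost $K$ per order should order up to a
level $S$ whenever its stock is at or below a level $s$. \citet{Scarf1960} proved this by
showing that $K$-convexity propagates through the dynamic program. His argument tolerates
seasonal demand, changing costs and a random environment \citep{SethiCheng1997}. This paper asks
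whether the rule is equally robust when the firm also sets its price.

In periodic-review models the known answer is negative. \citet{Thomas1974} proposed
$(s,S,\p)$ policies, which combine $(s,S)$ ordering with inventory-dependent prices. He found
that they can fail for a discrete price menu, and conjectured that they are optimal quite generally
for an interval of prices. \citet{CSL2004a} proved the finite-horizon conjecture for
additive noise and concave revenue, and disproved it for non-additive noise. In the latter case
the profit-to-go is only symmetrically $K$-concave, and the ordering region need not be a
half-line. Further positive results rest on a stationary infinite horizon \citep{CSL2004b}, on
additive noise \citep{YinRajaram2007}, on conditions on the one-period profit
\citep{HuhJanakiraman2008}, or, under lost sales, on special demand forms and noise distributions
\citep{ChenRaySong2006,SongRayBoyaci2009}.

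The continuous-review results that we know concern stationary infinite-horizon models.
\citet{CSL2006} and \citet{ChaoZhou2006} treat demand arriving at discrete times, and
\citet{ChenWuYao2010} optimize within a prescribed class of policies under Brownian demand.
Our starting point is \citet{Yao2017}. For Brownian demand with price-dependent drift and constant
volatility, he shows that an $(s,S,\p)$ policy maximizes the average profit, provided that a free
boundary problem has a solution. \citet{Bensoussan2018} obtain an $(s,S,\p)$ policy from a stationary
quasi-variational inequality. \citet{CaoYao2018} solve a related two-sided problem, and point to
the difficulty of letting the control affect the variance. These three papers study an ordinary
differential equation, a method that is unavailable once the data vary over time.

We show that the finite-horizon failure has a single source: two inventories under
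different prices can jump past each other. When they cannot, Scarf's theorem holds for arbitrary
price-dependent demand. Throughout, the lead time is zero, inventory costs are convex and
Lipschitz, the fixed cost is a supermartingale, and past prices affect neither future demand nor
information.

The closest argument to ours is that of \citet{ZhaoZheng2000}. They prove concavity in the
inventory level, for Poisson demand without replenishment, by letting two middle systems imitate two
outer ones until the paths meet. \citet{Hobson1998} uses a related coupling to prove convexity of
option prices. With a fixed cost, the two-copy argument gives only the midpoint case of
$K$-concavity. Symmetrically $K$-concave functions satisfy that case too, so it does not imply
an $(s,S)$ structure. We obtain every rational weight $a/(a+b)$ by using $a+b$ copies that exchange
roles according to Euclid's algorithm.

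The paper makes three contributions. First, we prove that $(s,S)$ ordering is optimal on any
calendar for every skip-free demand, and we bound its loss when price-sensitive jumps are small
(Theorem~\ref{thm:main}). The demand may be nonstationary and non-Markovian, and the price
menu may be discrete. For nondecreasing demand the result extends to lost sales. Second, under
continuous review we construct an optimal $(s,S,\p)$ policy for Brownian demand with time- and
price-dependent drift and positive volatility and regular deterministic data
(Theorem~\ref{thm:brownian}). Third, for two-price L\'evy demand in which the lower price sells
and earns more, we prove that the skip-free condition is necessary as well as sufficient
(Theorem~\ref{thm:converse}).

Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:upper} derives an
upper bound on the profit. Section~\ref{sec:pricing} constructs the coupling and proves
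$K$-concavity. Section~\ref{sec:policy} shows that the bound is reached,
Section~\ref{sec:converse} proves necessity, and Section~\ref{sec:conclusion} concludes.
For a process $F$ we write $F_{u,t}=F_t-F_u$. We set $z^+=\max\{z,0\}$ and $z^-=(-z)^+$, and
RCLL means right continuous with left limits.

\section{Model and main results}
\label{sec:model}

\subsection{Model}

Fix a horizon $T<\infty$ and a space $(\Omega,\F,\{\F_t\},\mathbb P)$ satisfying the usual
conditions. Inventory is measured in $\X$, which is either $\R$ or $\Z$. The firm has a nonempty set
$\PP$ of pricing strategies. Each $\p\in\PP$ generates a cumulative demand $D^\p$ with values in
$\X$ and a cumulative revenue $R^\p$. Both are adapted, RCLL and zero at time $0$. Demand may
decrease, so returns are allowed.

\begin{assumption}
\label{as:demand}
The pricing strategies have the following properties.
\begin{itemize}
\item[(a)] For $\p,\p'\in\PP$ and a stopping time $\tau\le T$, the firm can switch from $\p$ to
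$\p'$ at $\tau$. That is, some $\p''\in\PP$ satisfies
\[
D^{\p''}_t=D^{\p}_{t\wedge\tau}+D^{\p'}_{t\wedge\tau,t},\qquad
R^{\p''}_t=R^{\p}_{t\wedge\tau}+R^{\p'}_{t\wedge\tau,t},\qquad 0\le t\le T.
\]
\item[(b)] $\sup_{\p\in\PP}\E\big[\sup_{t\le T}(|D^\p_t|+|R^\p_t|)\big]<\infty$.
\end{itemize}
\end{assumption}

Part (a) says that the price can be changed at any time and that demand has no memory of past
prices. Since the filtration is given in advance, learning by price experiments is excluded.

Let $\delta\in[0,\infty]$ be the smallest constant such that, for all $\p,\p'\in\PP$, almost
surely every jump of $D^\p-D^{\p'}$ has absolute value at most $\delta$ if $\X=\R$, and at most
$1+\delta$ if $\X=\Z$. The demand is \emph{skip-free} if $\delta=0$. Jumps that do not depend on the
price are unrestricted.

Suppose that the system starts at time $t$ with level $x\in\X$. An admissible inventory control
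strategy consists of increasing stopping times $\tau_i\in[t,T]$ and positive,
$\F_{\tau_i}$-measurable quantities $\xi_i\in\X$, such that the number of orders and the total
quantity are integrable. Together with some $\p\in\PP$ it forms a policy $\phi$. The inventory level
is $Z_u=x-D^\p_{t,u}+\sum_{\tau_i\le u}\xi_i$, and the expected profit is
\[
J(t,x,\phi)=\E\Big[R^\p_{t,T}-\int_t^T h(u,Z_u)\dd u-g(Z_T)
-\sum_i\big(K_{\tau_i}+k_{\tau_i}\xi_i\big)\Big].
\]

\begin{assumption}
\label{as:cost}
The costs may be random, and satisfy the following.
\begin{itemize}
\item[(a)] The holding/shortage cost $h(t,z)\ge0$ is progressively measurable, and the terminal cost
$g(z)\ge0$ is $\F_T$-measurable. Both are convex in $z\in\R$ and uniformly bounded at $z=0$.
\item[(b)] $h(t,\cdot)$ is $H(t)$-Lipschitz and $g$ is $H_0$-Lipschitz, for a bounded
deterministic Borel function $H$ and a constant $H_0>0$.
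\item[(c)] $k$ and $K$ are adapted RCLL processes with values in a compact subset of
$(0,\infty)$, and $K$ is a supermartingale.
\end{itemize}
\end{assumption}

The condition on $K$ is the one used without pricing \citep{SethiCheng1997}. Discounting can be
absorbed into the data. We put $\Gamma(t)=H_0+\int_t^TH(u)\dd u$.

Let $J^*(t,x)=\sup_\phi J(t,x,\phi)$ be the continuous-review optimum. A \emph{calendar} is a
finite set $\T=\{t_1<\dots<t_N\}\subset[0,T]$, and $J^*_\T(t,x)$ is the optimum when orders can be
placed only at dates in $\T$. Prices can still be changed at any time.

\subsection{Main results}

An \emph{$(s,S)$ strategy} on $\T$ is given by $\F_{t_n}$-measurable levels
$-\infty\le s_n<S_n<\infty$. At date $t_n$ it orders up to $S_n$ if the inventory is at most
$s_n$, and otherwise does not order. We call it \emph{optimal} if
\begin{equation}
\label{eq:optimal}
\sup_{\p\in\PP}J\big(t,x,((s,S),\p)\big)=J^*_\T(t,x)\qquad\text{for all $t\in\T$ and all $x\in\X$}.
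\end{equation}
Thus the same levels must serve for every starting date and every starting inventory.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:demand} and \ref{as:cost} hold, and let $\T$ be a calendar.
\begin{itemize}
\item[(1)] If the demand is skip-free, then some $(s,S)$ strategy on $\T$ is optimal.
\item[(2)] More generally, suppose that $2\delta\,\Gamma(t)^2\le\beta k_tK_t$ for all $t$ and a
constant $\beta\in[0,1)$. Put $\bar R(t)=\sup_\p\E[R^\p_{t,T}]$. Then some $(s,S)$ strategy
satisfies, for all $t\in\T$ and $x\in\X$,
\[
J^*_\T(t,x)-\sup_{\p\in\PP}J\big(t,x,((s,S),\p)\big)
\le\frac{\beta}{1-\beta}\big[\bar R(t)-J^*_\T(t,x)\big].
\]
\item[(3)] $J^*_\T(t,x)\to J^*(t,x)$ along any calendars that contain $t$ and $T$ and whose mesh
tends to zero. So for skip-free demand, $(s,S,\p)$ policies come arbitrarily close to the
continuous-review optimum.
\end{itemize}
\end{theorem}

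\begin{remark}
The levels $(s_n,S_n)$ are computed from $k_{t_n}$, $K_{t_n}$ and the profit-to-go function at
$t_n$, which is $K_{t_n}$-concave in case (1). They are therefore deterministic, or functions of the
state of the environment, whenever these three objects are. In case (2), $\beta$ does not depend on
the calendar. For stationary costs discounted at a positive rate, it can also be chosen
independently of $T$.
\end{remark}

\begin{corollary}[Lost sales]
\label{cor:lost}
In the setting of Theorem~\ref{thm:main}(1), suppose that each $D^\p$ is nondecreasing, that
$R^\p_{u,t}\le\bar pD^\p_{u,t}$ for $u\le t$ and a constant $\bar p\ge0$, and that $\PP$ contains a
strategy with $D=R=0$. Allow only policies with $Z\ge0$, on both sides of \eqref{eq:optimal}. Then
some $(s,S)$ strategy satisfies \eqref{eq:optimal} for all $t\in\T$ and $x\ge0$.
\end{corollary}

In the first two examples, $\PP$ consists of the predictable processes with values in a bounded
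Borel set of prices, and $R^\p_t=\int_0^tp_u\dd D^\p_u$.

\begin{example}
Let $D^\p_t=\int_0^t\mu_u(p_u)\dd u+\int_0^t\sigma_u(p_u)\cdot\mathrm dB_u+Q_t$. Here $B$ is a
Brownian motion of any dimension, $\mu$ and $\sigma$ are bounded predictable random functions of the
price, and $Q$ is a price-independent process of integrable variation. This demand is skip-free on
$\R$. The coefficients and costs may depend on the whole history of $B$ and $Q$.
\end{example}

\begin{example}
Customers arrive one at a time, and each buys one unit if the price is at most her valuation.
Arrivals and valuations are adapted and may be dependent in any way, with a finite expected number
of arrivals. This demand is skip-free on $\Z$.
\end{example}

\begin{example}
Periodic pricing is the case in which demand occurs only at fixed dates, so $\delta$ is usually
positive. Suppose, however, that the demand in a period is $d+\epsilon$, where the firm chooses $d$ from a
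compact interval and earns a continuous concave expected revenue $r(d)$. Let the firm sell the controlled part
continuously, before any news arrives or inventory cost is charged, and let $\epsilon$ follow as a
price-independent jump. By Jensen's inequality, varying the sales rate within the period gains nothing.
The new model is skip-free. For our class of costs, Theorem~\ref{thm:main} therefore recovers the
$(s,S)$ structure of the additive model of \citet{CSL2004a}.
\end{example}

For Brownian demand, the continuous-review optimum is attained.

\begin{assumption}
\label{as:brownian}
$\X=\R$, and $\PP$ consists of the predictable processes with values in a compact set
$P\subset[0,\infty)$. For a standard Brownian motion $B$,
\[
D^\p_t=\int_0^t\mu(u,p_u)\dd u+\int_0^t\sigma(u,p_u)\dd B_u,\qquad R^\p_t=\int_0^tp_u\dd D^\p_u .
\]
The functions $\mu,\sigma,h,g,k,K$ are deterministic and continuous, and $\sigma>0$. Moreover, $\mu$ and
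$\sigma$ are Lipschitz in $t$ uniformly in $p$, and $h$ is locally Lipschitz in $(t,z)$.
\end{assumption}

Here we use the weak formulation, in which the filtered space carrying $B$ is part of the policy.
Let $V(t,z)$ be the supremum of $J^*(t,z)$ over all such spaces.

\begin{theorem}
\label{thm:brownian}
Under Assumptions~\ref{as:cost} and \ref{as:brownian}, $V$ is continuous and $V(t,\cdot)$ is
$K_t$-concave. There are Borel functions $-\infty\le s(t)<S(t)<\infty$ with the following properties.
\begin{itemize}
\item[(1)] $V(t,z)=V(t,S(t))-K_t-k_t(S(t)-z)$ for $z\le s(t)$. The set
$\mathcal C=\{(t,z):0<t<T,\ z>s(t)\}$ is open, and on it $V$ is a $C^{1,2}$ solution of
\begin{equation}
\label{eq:HJB}
V_t+\max_{p\in P}\Big\{\frac{\sigma(t,p)^2}{2}V_{zz}+\mu(t,p)\,[p-V_z]\Big\}-h(t,z)=0 .
\end{equation}
\item[(2)] Let $p^*(t,z)$ be the smallest maximizer in \eqref{eq:HJB}. Consider the policy that orders up
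to $S(t)$ whenever the inventory is at most $s(t)$, and otherwise charges $p^*(t,Z_{t-})$. For every
starting time and level, it can be realized on some space, is admissible, and earns $V$.
\end{itemize}
\end{theorem}

When $\sigma$ does not depend on the price, $p^*$ maximizes $\mu(t,p)[p-V_z]$, which is the
pricing rule of \citet{Yao2017}. No solution of a free boundary problem is assumed here.

Finally, we define \emph{two-price L\'evy demand}. At price $p_i$, where $0\le p_1<p_2$, demand follows an
$\X$-valued L\'evy process $L^i$ with finite mean rate $m_i$, Gaussian coefficient $\sigma_i$ and
L\'evy measure $\nu_i$. Strategies are predictable, and
$D^\p_t=\sum_i\int_0^t1_{\{p_u=p_i\}}\dd L^i_u$, $R^\p_t=\int_0^tp_u\dd D^\p_u$.
We build both processes from one Brownian motion and one unit-rate Poisson random measure on
$[0,\infty)\times\R$, which generate the filtration. A point $(t,\zeta)$ with $\zeta>0$ gives $L^i$
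the jump $\sup\{\xi>0:\nu_i[\xi,\infty)>\zeta\}$, where $\sup\emptyset=0$. Points with $\zeta<0$ give the
negative jumps in the same way.

\begin{theorem}
\label{thm:converse}
For two-price L\'evy demand with $m_1>m_2$ and $p_1m_1>p_2m_2$, the following are equivalent.
\begin{itemize}
\item[(i)] For every horizon, every calendar and all costs satisfying Assumption~\ref{as:cost}, some
$(s,S)$ strategy is optimal.
\item[(ii)] The demand is skip-free.
\item[(iii)] If $\X=\R$, then $\nu_1=\nu_2$. If $\X=\Z$, then for $i\ne i'$ and all integers $j\ge1$,
\[
\nu_i[j+1,\infty)\le\nu_{i'}[j,\infty)\quad\text{and}\quad
\nu_i(-\infty,-j-1]\le\nu_{i'}(-\infty,-j].
\]
\end{itemize}
\end{theorem}

The choice of $\X$ matters. Poisson demand with a price-dependent rate is skip-free on $\Z$, but not on
$\R$, where fractional stock is allowed. That batch demand can destroy concavity is familiar in seat inventory
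control \citep{LeeHersh1993}. Theorem~\ref{thm:converse} identifies exactly when it destroys $(s,S)$
ordering in this model.

\section{Upper bound}
\label{sec:upper}

Fix a calendar, and put $t_{N+1}=T$, $\Gamma_n=\Gamma(t_n)$, $\E_n=\E[\,\cdot\,|\F_{t_n}]$ and
$c_n(q)=K_{t_n}1_{\{q>0\}}+k_{t_n}q$. Starting from $V_{N+1}=-g$, define for $n=N,\dots,1$
\begin{align}
\Psi_n(y,\p)&=R^\p_{t_n,t_{n+1}}-\int_{t_n}^{t_{n+1}}h(t,y-D^\p_{t_n,t})\dd t
+V_{n+1}(y-D^\p_{t_n,t_{n+1}}),\label{eq:Psi}\\
G_n(y)&=\esssup_{\p\in\PP}\E_n[\Psi_n(y,\p)],\qquad
V_n(x)=\sup_{q\in\X,\,q\ge0}\big[G_n(x+q)-c_n(q)\big].\label{eq:GV}
\end{align}
These are the profit-to-go functions after and before the order at $t_n$.

\begin{lemma}
\label{lem:versions}
$G_n$ and $V_n$ have $\F_{t_n}$-measurable versions that are $\Gamma_n$-Lipschitz for every $\omega$.
The variable $G_n(0)$ is integrable, and $G_n\le V_n\le\bar V_n$ for an integrable random variable
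$\bar V_n$. For every integrable $\F_{t_n}$-measurable $Y$ with values in $\X$,
\begin{equation}
\label{eq:exchange}
\E[G_n(Y)]=\sup_{\p\in\PP}\E[\Psi_n(Y,\p)].
\end{equation}
\end{lemma}

\begin{proof}
We use backward induction, with $\bar V_{N+1}=0$. By the induction hypothesis, $\Psi_n(\cdot,\p)$ is
$\Gamma_n$-Lipschitz and $\Psi_n(Y,\p)$ is bounded in $L^1$ uniformly in $\p$.

Given $A\in\F_{t_n}$, switch from $\p$ to $\p'$ at the time that equals $t_n$ on $A$ and $T$ off $A$.
This shows that the family $\{\E_n[\Psi_n(Y,\p)]:\p\in\PP\}$ is closed under pairwise maxima. Its essential
supremum $\tilde G(Y)$ is therefore the limit of an increasing sequence in the family, and
$\E[\tilde G(Y)]=\sup_\p\E[\Psi_n(Y,\p)]<\infty$. For the same reason,
$\bar V_n=\esssup_\p\E_n[R^\p_{t_n,t_{n+1}}+\bar V_{n+1}]$ is integrable. It dominates $\tilde G(Y)$
because $h\ge0$.

We also have $|\tilde G(Y)-\tilde G(Y')|\le\Gamma_n|Y-Y'|$ almost surely. Choose versions of
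$\tilde G(y)$ for rational $y\in\X$, modify them on one null set, and extend by continuity to obtain
$G_n$. Letting $Y'$ range over these rationals gives $\tilde G(Y)=G_n(Y)$, which proves
\eqref{eq:exchange}. The claims for $V_n$ follow from \eqref{eq:GV}, where the supremum may be
taken over rational $q$.
\end{proof}

Consider an admissible policy on $\T$ that starts at $t_l$ with level $x$. Let $X_n$ be the level at
$t_n$ before ordering, $q_n\ge0$ the quantity ordered, and $Y_n=X_n+q_n$. Then $X_l=x$ and
$X_{n+1}=Y_n-D^\p_{t_n,t_{n+1}}$.

\begin{proposition}
\label{prop:upper}
For every such policy $\phi$,
\begin{equation}
\label{eq:identity}
\E[V_l(x)]-J(t_l,x,\phi)=\sum_{n=l}^N\E\big[V_n(X_n)-G_n(Y_n)+c_n(q_n)\big]
+\sum_{n=l}^N\E\big[G_n(Y_n)-\Psi_n(Y_n,\p)\big].
\end{equation}
In particular, $J^*_\T(t_l,x)\le\E[V_l(x)]$.
\end{proposition}

\begin{proof}
The profit in period $n$ is $\Psi_n(Y_n,\p)-V_{n+1}(X_{n+1})-c_n(q_n)$, and the terminal payoff is
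$V_{N+1}(X_{N+1})$. Summing and taking expectations gives \eqref{eq:identity}. Its terms are
nonnegative by \eqref{eq:GV} and \eqref{eq:exchange}.
\end{proof}

\section{Pricing strategies between two ordering dates}
\label{sec:pricing}

In this section $\delta<\infty$. Call $f:\X\to\R$ \emph{$(K,\eta)$-concave} if, for all $x_1<x_2<x_3$
in $\X$,
\begin{equation}
\label{eq:Kconcave}
f(x_2)\ge(1-\theta)f(x_1)+\theta\,[f(x_3)-K]-\eta,\qquad\theta=\frac{x_2-x_1}{x_3-x_1}.
\end{equation}
The case $\eta=0$ is the usual $K$-concavity.

The next lemma takes two systems with arbitrary pricing strategies and builds several copies of an
intermediate system. Together the copies earn exactly the weighted revenue of the two outer systems.
When $\delta=0$, each copy also stays between them.

\begin{lemma}
\label{lem:coupling}
Let $r\in[0,T]$ and $y\in\X$. Let $a,b$ be positive integers and $\ell>0$, with $\ell=1$ if $\X=\Z$.
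Given $\p^-,\p^+\in\PP$, put
\[
Z^-_t=y-a\ell-D^{\p^-}_{r,t},\qquad Z^+_t=y+b\ell-D^{\p^+}_{r,t}.
\]
There are strategies $\p^i\in\PP$ and random weights $\theta^i_t\in[0,1]$, $1\le i\le a+b$, such that
the following holds almost surely for all $t\in[r,T]$. Write
$W^i_t=(1-\theta^i_t)Z^-_t+\theta^i_tZ^+_t$, and let $I_t$ be the number of weights in $(0,1)$.
\begin{itemize}
\item[(a)] $\sum_iR^{\p^i}_{r,t}=bR^{\p^-}_{r,t}+aR^{\p^+}_{r,t}$.
\item[(b)] $\sum_i\theta^i_t=a$, and each $W^i_t$ belongs to $\X$.
\item[(c)] $I_t$ is nonincreasing, and $Z^-_t<Z^+_t$ whenever $I_t>0$.
\item[(d)] $\sum_i|y-D^{\p^i}_{r,t}-W^i_t|\le2\delta\,(a+b-I_t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Run Euclid's subtractive algorithm from $(a_0,b_0)=(a,b)$:
\[
(a_{j+1},b_{j+1})=
\begin{cases}
(a_j-b_j,\,b_j)&\text{if $a_j>b_j$},\\
(a_j,\,b_j-a_j)&\text{if $a_j<b_j$},\\
(0,0)&\text{if $a_j=b_j$}.
\end{cases}
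\]
It reaches $(0,0)$ at some step $j^*$. The numbers $e_j=\max\{a_j,b_j\}$ are strictly decreasing
and smaller than $a+b$. Put $\rho_0=r$, $\rho_{j^*+1}=\infty$ and, with $\inf\emptyset=\infty$,
\[
\rho_{j+1}=\inf\{t\in[r,T]:Z^+_t-Z^-_t\le e_j\ell\},\qquad 0\le j<j^*.
\]
These stopping times are nondecreasing. The gap $Z^+-Z^-$ starts at $(a+b)\ell$. Before $\rho_{j+1}$
it exceeds $e_j\ell$, and it is at least $e_j+1$ if $\X=\Z$. By right continuity and the definition of
$\delta$,
\[
o_j:=e_j\ell-(Z^+_{\rho_{j+1}}-Z^-_{\rho_{j+1}})\in[0,\delta]\qquad\text{on }\{\rho_{j+1}\le T\}.
\]

During stage $j$, that is, for $\rho_j\le t<\rho_{j+1}$, we keep the copies in four groups:
\[
\begin{array}{l|cccc}
\text{group}&\mathrm{I}&\mathrm{II}&\mathrm{III}&\mathrm{IV}\\\hline
\text{number of copies}&b-b_j&b_j&a_j&a-a_j\\
\text{position }W^i_t&Z^-_t&Z^-_t+a_j\ell&Z^+_t-b_j\ell&Z^+_t\\
\text{strategy used on }(\rho_j,\rho_{j+1}]&\p^-&\p^-&\p^+&\p^+
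\end{array}
\]
At time $r$ every position equals $y$.

We regroup at time $\rho_{j+1}$. Suppose first that $a_j\ge b_j$, so that the gap is $a_j\ell-o_j$.
Move all $b_j$ copies of group II to group IV. This changes their positions by $-o_j$. Then move the $b_j$
lowest-numbered copies of group III to group II if $a_j>b_j$, and to group I if $a_j=b_j$. Their
positions change from $Z^+-b_j\ell$ to $Z^-+(a_j-b_j)\ell$, that is, by $+o_j$. No other position
changes, and the table for stage $j+1$ results.

If $a_j<b_j$, move all $a_j$ copies of group III to group I, and then the $a_j$ lowest-numbered copies of
group II to group III. The positions change by $+o_j$ and $-o_j$ respectively, and again the table for
stage $j+1$ results. When several $\rho_j$ coincide, we regroup in the order of $j$.

The sequence of groups visited by each copy is deterministic. Its strategy $\p^i$ thus arises from
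finitely many switches at the times $\rho_j\wedge T$, and belongs to $\PP$ by
Assumption~\ref{as:demand}(a). At every moment $b$ copies use $\p^-$ and $a$ copies use $\p^+$. This
proves (a).

Give groups I and IV the weights $0$ and $1$. In a stage $j<j^*$ the gap $\Delta_t=Z^+_t-Z^-_t$ exceeds
$e_j\ell$. Hence groups II and III have the weights $a_j\ell/\Delta_t$ and $1-b_j\ell/\Delta_t$, both in $(0,1)$. In
stage $j^*$ these two groups are empty. In all stages the weights add up to $a$, and $I_t=a_j+b_j$. This
proves (b) and (c).

Finally, the true level $y-D^{\p^i}_{r,t}$ and the position $W^i_t$ have the same increments, apart from
the changes made in regrouping. The regrouping that ends stage $j$ shifts $2\min\{a_j,b_j\}$ positions by at most
$\delta$ each, and lowers $I$ by at least $\min\{a_j,b_j\}$. Since $I_r=a+b$, (d) follows.
\end{proof}

The ordering step is Scarf's argument with an error term. Its proof is in Appendix~\ref{app}.

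\begin{lemma}
\label{lem:order}
Let $G:\X\to\R$ be bounded above, $L$-Lipschitz and $(K,\eta)$-concave, where $L,K>0$ and $\eta\ge0$.
For $k>0$, put $\hat G(x)=\sup_{q\in\X,\,q\ge0}[G(x+q)-K1_{\{q>0\}}-kq]$.
\begin{itemize}
\item[(1)] $\hat G$ is $(K,\eta)$-concave.
\item[(2)] If $\eta L<kK$, there are $-\infty\le s<S<\infty$ with the following properties. For $x>s$, the only
maximizer is $q=0$. For $x\le s$,
\[
\hat G(x)\le G(S)-K-k(S-x)+\frac{\eta L}{K}(S-x).
\]
If $G$, $k$ and $K$ depend measurably on a parameter, so do $s$ and $S$.
\end{itemize}
\end{lemma}

\begin{proposition}
\label{prop:Kconcave}
Under Assumptions~\ref{as:demand} and \ref{as:cost}, $G_n$ and $V_n$ are almost surely
$(K_{t_n},2\delta\Gamma_n)$-concave.
\end{proposition}

\begin{proof}
The function $V_{N+1}=-g$ is concave. Suppose that $V_{n+1}$ is
$(K_{t_{n+1}},2\delta\Gamma_{n+1})$-concave. Three rational points of $\X$ can be written as
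$y-a\ell<y<y+b\ell$ with $a,b,\ell$ as in Lemma~\ref{lem:coupling}. Apply that lemma with $r=t_n$
and arbitrary $\p^-,\p^+$. By convexity and (b),
\[
\sum_ih(t,W^i_t)\le b\,h(t,Z^-_t)+a\,h(t,Z^+_t).
\]
At $t=t_{n+1}$, part (c) lets us apply \eqref{eq:Kconcave} to each of the $I_t$ copies with weight in
$(0,1)$. For the weights $0$ and $1$, that inequality holds trivially with $\eta=0$. Hence
\[
\sum_iV_{n+1}(W^i_t)\ge bV_{n+1}(Z^-_t)+a\big[V_{n+1}(Z^+_t)-K_{t_{n+1}}\big]
-2\delta\Gamma_{n+1}I_{t_{n+1}}.
\]
By (c) and (d), replacing the positions by the true levels changes the total of the holding costs and
the values of $V_{n+1}$ by at most $2\delta\Gamma_n(a+b-I_{t_{n+1}})$. Adding the revenues in (a), we get
\[
\sum_i\Psi_n(y,\p^i)\ge b\,\Psi_n(y-a\ell,\p^-)+a\big[\Psi_n(y+b\ell,\p^+)-K_{t_{n+1}}\big]
-2\delta\Gamma_n(a+b).
\]
Now apply $\E_n$. We have $\E_n[\Psi_n(y,\p^i)]\le G_n(y)$ and $\E_n[K_{t_{n+1}}]\le K_{t_n}$. Taking
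essential suprema over $\p^-$ and $\p^+$ and dividing by $a+b$ gives \eqref{eq:Kconcave} for $G_n$ at
the three points, with $\theta=a/(a+b)$. Continuity extends it to all triples.
Lemma~\ref{lem:order}(1) transfers it to $V_n$.
\end{proof}

\section{Optimal policy}
\label{sec:policy}

\subsection{General demand}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Part (1) is the case $\beta=0$ of part (2). For (2), apply Lemma~\ref{lem:order}(2) to $G_n$,
$k_{t_n}$ and $K_{t_n}$, with $L=\Gamma_n$ and $\eta=2\delta\Gamma_n$. This gives
$\F_{t_n}$-measurable levels $(s_n,S_n)$. Start at $(t_l,x)$ and use this $(s,S)$ strategy with any
prices. Then
\begin{equation}
\label{eq:orderloss}
V_n(X_n)-G_n(Y_n)+c_n(q_n)\le\beta k_{t_n}q_n .
\end{equation}
It follows that $(1-\beta)k_{t_n}q_n\le\bar V_n-V_n(X_n)$. By induction on $n$, all $X_n$ and $q_n$
are integrable, so the policy is admissible.

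Fix $\varepsilon>0$ and choose the prices one period at a time. Once $Y_n$ has been determined,
\eqref{eq:exchange} provides $\p^{(n)}$ with $\E[G_n(Y_n)-\Psi_n(Y_n,\p^{(n)})]\le\varepsilon/N$.
Switch to $\p^{(n)}$ at $t_n$. Let $J$ be the profit of the resulting policy. By
Proposition~\ref{prop:upper} and \eqref{eq:orderloss},
\[
J^*_\T(t_l,x)-J\le\E[V_l(x)]-J\le\varepsilon+\beta\,\E\Big[\sum_nk_{t_n}q_n\Big]
\le\varepsilon+\beta\,[\bar R(t_l)-J].
\]
The last step uses that all costs are nonnegative. Rearranging and letting $\varepsilon\to0$ proves (2).
For $\delta=0$ we have also shown that $J^*_\T(t_l,x)=\E[V_l(x)]$.

For (3), take any admissible policy. Keep its prices, postpone each order to the first calendar date at
or after it, and merge simultaneous orders. The terminal inventory does not change. The holding/shortage
cost rises by at most $\sup H\cdot\sum_i\xi_i$ times the mesh. Before merging, the expected ordering cost
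converges to the original one, by right continuity of $k$ and $K$ and dominated convergence. Merging
only lowers it. Thus $\liminf J^*_\T(t,x)\ge J^*(t,x)$, and the reverse inequality is clear.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:lost}}]
In \eqref{eq:Psi}, replace $V_{n+1}(z)$ by $V_{n+1}(z)-M_nz^-$. Here $M_n$ is chosen recursively as
$\bar p+\Gamma(0)$ plus a deterministic Lipschitz constant of $V_{n+1}$. This is the recursion for the backlog
model with additional penalties $M_nX_{n+1}^-$. The penalties are nonnegative, convex and Lipschitz,
and the sizes of the Lipschitz constants play no role when $\delta=0$. The preceding proofs therefore give an
optimal $(s,S)$ strategy for the penalized model. Its value is at least the lost-sales optimum.

In the construction above, suppose that $Y_n\ge0$, and modify $\p^{(n)}$ by stopping sales when the stock
first reaches $0$. Comparison with the null strategy shows that each $D^\p$ is continuous if $\X=\R$ and has
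unit jumps if $\X=\Z$. So the stock stops exactly at $0$. If $z$ is the unmodified level at $t_{n+1}$, the
modification saves the penalty $M_nz^-$ and lowers the other terms of $\Psi_n$ by at most $M_nz^-$.
Hence the $\varepsilon$-optimal policies can be chosen with $Z\ge0$, and they pay no penalty.
\end{proof}

\subsection{Brownian demand}

Assumption~\ref{as:brownian} implies Assumption~\ref{as:demand} with $\delta=0$, and the deterministic
supermartingale $K$ is nonincreasing. We use three standard facts.
\begin{itemize}
\item[(F1)] Let $r\le T$ and let $f$ be Lipschitz. On Wiener space, the function
\[
u(t,z)=\sup_\p\E\Big[R^\p_{t,r}-\int_t^rh(v,z-D^\p_{t,v})\dd v+f(z-D^\p_{t,r})\Big]
\]
is continuous on $[0,r]\times\R$ and is a viscosity solution of \eqref{eq:HJB} on $(0,r)\times\R$
(\citealp[Chapter~3]{Krylov1980}; \citealp[Chapter~4]{Pham2009}).
\item[(F2)] Locally uniform limits of viscosity solutions of \eqref{eq:HJB} are viscosity solutions
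\citep[Chapter~II]{FlemingSoner2006}. Every continuous viscosity solution on an open set is $C^{1,2}$,
because \eqref{eq:HJB} is a uniformly parabolic Bellman equation with locally Lipschitz data
\citep{Krylov1987,Wang1992}.
\item[(F3)] A one-dimensional stochastic differential equation with bounded Borel coefficients, and
with diffusion coefficient bounded away from zero, has a weak solution. It is unique in law, and its law is
measurable in the starting point \citep[Chapters~6 and 7]{StroockVaradhan1979}.
\end{itemize}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:brownian}}]
Define $V^m$ like $V$, but with orders confined to the dates $jT2^{-m}$, $0\le j\le2^m$. Let $\varpi$ be
the modulus of continuity of $k$, and let $C$ denote constants that depend only on the data.

\emph{Step 1: continuity.} We have $-C(1+|z|)\le V^m\le V\le C$, and $V$ is $\Gamma(0)$-Lipschitz in
$z$. Since $k$ is bounded away from zero, any policy within $1$ of $V(t,z)$ has
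$\E[\sum_i\xi_i]\le C(1+|z|)$. Postponing its orders does not raise the fixed costs, so
\[
0\le V(t,z)-V^m(t,z)\le C(1+|z|)\big[2^{-m}+\varpi(T2^{-m})\big].
\]
Let $t<t'$. A policy for $(t',z)$ gives one for $(t,z)$ if we charge a constant price and do not order
before $t'$. A policy for $(t,z)$ gives one for $(t',z)$ if we merge its orders in $[t,t']$ into one order
at $t'$. In both cases we keep the later prices and quantities, so the later inventory levels differ by
$|D_{t,t'}|$. Therefore
\[
|V(t,z)-V(t',z)|\le C(1+|z|)\big[\sqrt{t'-t}+\varpi(t'-t)\big].
\]
Thus $V$ is continuous, and $V^m\to V$ locally uniformly.

\emph{Step 2: $K$-concavity.} Fix $m$ and its calendar $\{t_n\}$. Put $v_{N+1}=-g$. Let $u_n$ be the
function in (F1) with $r=t_{n+1}$ and $f=v_{n+1}$, and let
$v_n(x)=\sup_{q\ge0}[u_n(t_n,x+q)-c_n(q)]$. Each $u_n$ is Lipschitz in $z$ and, by (F2), solves
\eqref{eq:HJB} classically. It\^o's formula and backward induction give $G_n\le u_n(t_n,\cdot)$ and
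$V_n\le v_n$ on every space. On Wiener space, \eqref{eq:exchange} shows inductively that
$\E[G_n(y)]=u_n(t_n,y)$, so both inequalities are equalities there.

The proof of Theorem~\ref{thm:main} now gives $V^m(t_n,\cdot)=v_n$. It also gives
$V^m(t,\cdot)=u_n(t,\cdot)$ for $t_n<t<t_{n+1}$, if we treat $t$ as an initial date without an order. By
Proposition~\ref{prop:Kconcave}, $v_n$ is $K_{t_n}$-concave. Hence $V(t,\cdot)$ is $K_t$-concave at all
dyadic dates, and at all $t$ by continuity.

\emph{Step 3: the ordering region.} Put $\mathcal MV(t,z)=\max_{q\ge0}[V(t,z+q)-k_tq]-K_t$. This
function is continuous, since the maximizers are locally bounded. Also $V\ge\mathcal MV$, since
simultaneous orders can be merged. Apply Lemma~\ref{lem:order}(2) with $G=V(t,\cdot)$ and $\eta=0$, so
that $\hat G=G$. We obtain Borel functions $s(t)<S(t)$ with $V>\mathcal MV$ for $z>s(t)$, and
\[
V(t,z)\le V(t,S(t))-K_t-k_t(S(t)-z)\le\mathcal MV(t,z)\le V(t,z)\qquad\text{for }z\le s(t).
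\]
This proves the identity in (1). It also shows that $\{z\le s(t)\}=\{V=\mathcal MV\}$ is closed, so
$\mathcal C$ is open.

\emph{Step 4: the equation.} Take a compact rectangle in $\mathcal C$. For large $m$ we have
$V^m>\mathcal MV\ge\mathcal MV^m$ on it. So no order is optimal at a calendar date in the rectangle, and
$v_n=u_n(t_n,\cdot)$ there. Hence $V^m$ is continuous on the rectangle and solves \eqref{eq:HJB} in its
interior, except possibly on the lines $t=t_n$.

It is a viscosity solution on these lines too. Suppose that $V^m-\psi$ has a strict local maximum at
$(t_n,z)$, with $\psi$ smooth. Then $V^m-\psi-\varepsilon/(t-t_n)$ has local maxima in $\{t>t_n\}$ that
tend to $(t_n,z)$ as $\varepsilon\to0$. At these points the left side of \eqref{eq:HJB}, evaluated for
$\psi$, is at least $\varepsilon/(t-t_n)^2>0$. It is therefore nonnegative at $(t_n,z)$. Minima are
treated symmetrically. By (F2), $V$ is a $C^{1,2}$ solution on $\mathcal C$. This completes (1).

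\emph{Step 5: optimality.} We start at $(0,x)$; other starting times are identical. The function $p^*$
is Borel, and we set $p^*=\min P$ outside $\mathcal C$. By (F3), we can run
\[
\mathrm dZ_t=-\mu(t,p^*(t,Z_t))\dd t-\sigma(t,p^*(t,Z_t))\dd B_t
\]
until it enters the closed set $\{z\le s(t)\}$, order up to $S(t)$, and restart. As $S(t)>s(t)$, the order
times $\tau_i$ are strictly increasing. Apply It\^o's formula on compact subintervals between orders, and
use the continuity of $V$ at their ends. With part (1), this gives for each $i$ and $t\le\tau_i\wedge T$
\begin{multline}
\label{eq:verify}
V(t,Z_t)+\int_0^t\big[p_u\mu(u,p_u)-h(u,Z_u)\big]\dd u-\sum_{\tau_j\le t}(K_{\tau_j}+k_{\tau_j}\xi_j)\\
=V(0,x)-\int_0^t\sigma(u,p_u)V_z(u,Z_u)\dd B_u .
\end{multline}
The stochastic integrand is bounded, $V\le C$ and $h\ge0$. So the expected cost of the first $i$ orders is
at most $C-V(0,x)$, uniformly in $i$. It follows that the orders do not accumulate and that the policy is
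admissible. Thus \eqref{eq:verify} holds at $t=T$. Since $Z_T>s(T)$, we have $V(T,Z_T)=-g(Z_T)$. Taking
expectations shows that the policy earns $V(0,x)$.
\end{proof}

\section{Necessity of the skip-free condition}
\label{sec:converse}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:converse}}]
Each $L^i$ is the sum of a square integrable martingale and a process of integrable variation. Doob's
inequality gives
\begin{equation}
\label{eq:small}
\sup_\p\E\Big[\sup_{t\le T}(|D^\p_t|+|R^\p_t|)\Big]\le C(\sqrt T+T),
\end{equation}
so Assumption~\ref{as:demand} holds. Under (iii), our construction gives $L^1$ and $L^2$ equal jumps if
$\X=\R$, and jumps differing by at most one if $\X=\Z$. So (iii) implies (ii), and (ii) implies (i) by
Theorem~\ref{thm:main}. We now assume that (iii) fails and construct a counterexample to (i).

Let $\mathcal A_i$ be the generator of $-L^i$. For $\X=\R$ it is
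\[
\mathcal A_if(z)=-m_if'(z)+\frac{\sigma_i^2}{2}f''(z)+\int\big[f(z-\xi)-f(z)+\xi f'(z)\big]\nu_i(\mathrm d\xi),
\]
and for $\X=\Z$ it is $\mathcal A_if(z)=\int[f(z-\xi)-f(z)]\nu_i(\mathrm d\xi)$.

\emph{Step 1: a test function.} We find $\ell>0$, indices $i\ne i'$, and a convex Lipschitz function $\psi\ge0$
that vanishes on $[-\ell,\ell]$, such that
\begin{equation}
\label{eq:kappa}
\kappa:=\big[\mathcal A_i\psi(0)-\mathcal A_i\psi(\ell)\big]
-\big[\mathcal A_{i'}\psi(-\ell)-\mathcal A_{i'}\psi(0)\big]>0 .
\end{equation}
If $\X=\Z$, take $\ell=1$. The choice $\psi(z)=(-j-z)^+$ gives
$\kappa=\nu_i[j+1,\infty)-\nu_{i'}[j,\infty)$. The choice $\psi(z)=(z-j)^+$ gives
$\kappa=\nu_{i'}(-\infty,-j-1]-\nu_i(-\infty,-j]$. One of these is positive for some $i,i'$ and $j\ge1$.

If $\X=\R$, let $\psi(0)=\psi'(0)=0$, and let $\psi''\ge0$ be smooth with compact support in
$\R\setminus\{0\}$. Near $z=0$ we have $\mathcal A_i\psi(z)=\int\psi(z-\xi)\nu_i(\mathrm d\xi)$, and so
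\[
(\mathcal A_i\psi)'(0)=\int_0^\infty\big[\psi''(v)\,\nu_i(-\infty,-v)-\psi''(-v)\,\nu_i(v,\infty)\big]\dd v .
\]
Since $\nu_1\ne\nu_2$, we can choose $\psi''$ and the indices so that
$(\mathcal A_i\psi)'(0)<(\mathcal A_{i'}\psi)'(0)$. Then \eqref{eq:kappa} holds for small $\ell$.

\emph{Step 2: the terminal cost.} Let $w_0=(p_1m_1-p_2m_2)/(m_1-m_2)>0$. For $M>\ell$, let $\chi$ be smooth
and convex, zero on $[-M,M]$, with $|\chi'|=1$ outside $[-M-1,M+1]$. Put
\[
f(z)=wz-\varepsilon\psi(z)-2w_0\chi(z),\qquad A_j=p_jm_j+\mathcal A_jf\quad(j=1,2),\qquad A=\max\{A_1,A_2\},
\]
where $w$ is the solution of the linear equation $A_1(0)=A_2(0)$. As the means are finite,
$\mathcal A_j\chi(z)\to0$ for $z\in\{0,\pm\ell\}$ when $M\to\infty$. Taking first $\varepsilon>0$ small and then $M$
large, we obtain $0<w<2w_0$ and
\begin{equation}
\label{eq:kink}
A(\ell)+A(-\ell)-2A(0)\ge A_i(\ell)-A_i(0)+A_{i'}(-\ell)-A_{i'}(0)\ge\varepsilon\kappa/2 .
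\end{equation}
The function $f$ is concave, Lipschitz and bounded above. We take $h=0$, $g=\max f-f$ and $\T=\{0\}$.

Up to a constant, the profit after ordering to level $y$ is $G(y)=\sup_\p\E[R^\p_T+f(y-D^\p_T)]$. By
Dynkin's formula,
\[
G(y)=f(y)+\sup_\p\E\Big[\int_0^T\sum_j1_{\{p_t=p_j\}}A_j(y-D^\p_t)\dd t\Big].
\]
The functions $A_j$ are bounded and continuous. Hence $|G-f|\le CT$, and by \eqref{eq:small},
$G(y)=f(y)+TA(y)+o(T)$ for each $y$ as $T\to0$. Since $f$ is linear on $[-\ell,\ell]$, \eqref{eq:kink} gives
\begin{equation}
\label{eq:nonconcave}
G(\ell)+G(-\ell)>2G(0)\qquad\text{for all small $T$}.
\end{equation}

\emph{Step 3: the ordering costs.} For $k\in[w/2,3w/2]$, let
$\varphi_\pm(k)=\max\{G(y)-ky:y\in\X,\ \pm y\ge0\}$. Because $|w-k|<w_0$, we have $G(y)-ky\to-\infty$ as
$|y|\to\infty$, uniformly in $k$. So the maxima are attained and are continuous in $k$. Also $f(y)\le wy$,
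with equality on $[-\ell,\ell]$. Therefore $\varphi_+-\varphi_-$ is at least $w\ell/2-2CT$ at $k=w/2$, and at
most $-w\ell/2+2CT$ at $k=3w/2$.

Fix a small $T$ and choose $k$ with $\varphi_+(k)=\varphi_-(k)$. Put $U(y)=G(y)-ky$. By \eqref{eq:nonconcave},
$U(0)<\max U$, so $U$ has global maximizers $x_1<0<y_1$. Choose $0<K<\max U-U(0)$. From level $0$, ordering up
to $y_1$ is strictly better than not ordering. From level $x_1$, every order loses at least $K$. An $(s,S)$
strategy that orders at $0$ also orders at $x_1$, and its levels are deterministic because $\F_0$ is
trivial. So no $(s,S)$ strategy is optimal.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

With zero lead time, convex Lipschitz inventory costs and a supermartingale fixed cost, Scarf's
finite-horizon theorem survives dynamic pricing whenever prices can be switched freely and the demand is
skip-free. Additive noise, concave revenue and stationarity are not needed. For Brownian demand satisfying
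Assumption~\ref{as:brownian}, this yields an optimal continuous-review $(s,S,\p)$ policy with
price-dependent volatility. For the two-price L\'evy demands of Theorem~\ref{thm:converse}, the skip-free
condition cannot be weakened. We have not treated the long-run average criterion, superlinear inventory
costs, or the shape of the optimal price as a function of the inventory level.

\appendix

\section{Proof of Lemma~\ref{lem:order}}
\label{app}

Put $U(x)=G(x)-kx$ and $\hat U(x)=\hat G(x)-kx$. Adding a linear function does not affect
\eqref{eq:Kconcave}. Since $U$ is continuous and tends to $-\infty$ as $x\to\infty$,
\[
\hat U(x)=\max\Big\{U(x),\ \max_{y\ge x}U(y)-K\Big\}.
\]
In particular,
\begin{equation}
\label{eq:drop}
\hat U(x_1)\ge\hat U(x_3)-K\qquad\text{for }x_1\le x_3 .
\end{equation}

(1) Let $x_1<x_2<x_3$, and let $y_j\ge x_j$ be an optimal level after ordering from $x_j$. Then
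$U(y_j)\ge\hat U(x_j)$. If $y_1\ge x_2$, then $\hat U(x_2)\ge U(y_1)-K=\hat U(x_1)$, and \eqref{eq:drop} gives
\eqref{eq:Kconcave}. Otherwise $y_1<x_2<y_3$, and $\theta'=(x_2-y_1)/(y_3-y_1)\le\theta$. Hence
\[
\hat U(x_2)\ge U(x_2)\ge(1-\theta')\hat U(x_1)+\theta'[\hat U(x_3)-K]-\eta .
\]
By \eqref{eq:drop}, replacing $\theta'$ by $\theta$ does not increase the right side.

(2) Let $O=\{x:U(x)\le\max_{y\ge x}U(y)-K\}$. This is the closed set of levels at which some order is
optimal. If $O$ is empty, take $s=-\infty$ and $S=0$. Otherwise, let $x\in O$ and $y>x$ satisfy
$U(y)-K\ge U(x)$. Then $G(y)-G(x)\ge K$, so
\begin{equation}
\label{eq:size}
y-x\ge K/L .
\end{equation}
If $x>0$, then \eqref{eq:Kconcave} at the points $0<x<y$ gives
\[
G(0)-\sup G+kx\le U(0)-U(x)\le\frac{\eta y}{y-x}\le\eta+\frac{\eta L}{K}x .
\]
As $\eta L<kK$, the set $O$ is bounded above. Let $s=\max O$, and let $S$ be the smallest maximizer of $U$ on
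$\X\cap[s,\infty)$. Then $\hat U(s)=U(S)-K\le\hat U(S)-K$. For $x<s$, part (1) at the points $x<s<S$ and
\eqref{eq:size} give
\[
\hat U(x)-\hat U(s)\le\eta\,\frac{S-x}{S-s}\le\frac{\eta L}{K}(S-x).
\]
This is the required inequality, and it is immediate for $x=s$.

Finally, $s\ge c$ holds exactly when the continuous function $U(x)-\max_{y\ge x}U(y)+K$ has a nonpositive
minimum on $\X\cap[c,c+j]$ for some integer $j\ge1$. When $s$ is finite, $S\le c$ holds exactly when $s\le c$ and
$U$ has the same maximum on $\X\cap[s,c]$ as on $\X\cap[s,\infty)$. Both conditions are measurable. \qed

\end{document}
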